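# Exact conic models at logarithmic and exponential singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which three-dimensional convex cones, and in particular which convex functions of one variable, can be modeled exactly by the cones of nonsymmetric conic optimization. With each boundary arc we associate a differential form that can be computed from a formula for the arc. We prove that three growth conditions on its coefficients are necessary for an exact model, even if arbitrary semialgebraic cones are allowed besides the power and exponential cones. The same conditions are sufficient, with semidefinite and exponential cones, for graphs given by exp-log formulas over a *moderate* asymptotic scale. This restriction concerns only the unbounded exponents in the formula, and it does not limit the depth of nesting. As a consequence, a convex function that is algebraic in quantities such as $\xi^\alpha$, $\ln\xi$, $e^{\xi}$, $\xi^\xi$, $e^{\xi^2}$ has an exact model near infinity. On the other hand, we exhibit an elementary convex function that is not within a constant factor, near the origin, of any function with an exact model.

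**Keywords:** conic optimization, nonsymmetric cones, exponential cone, power cone, lifts of convex sets, Hardy fields

## 1 Introduction

**Motivation.** Nesterov [11] took primal-dual interior-point methods beyond symmetric cones by combining an algorithm with a modeling device. He obtained the $p$-cone from a product of three-dimensional power cones, for which the conjugate barrier costs one scalar equation. Together with the exponential cone [2], this device now underlies general-purpose solvers [3]. Its reach depends on the answer to one question: *which convex constraints can be written exactly through these cones?* The basic case is a function of one variable, that is, a three-dimensional cone.

For semialgebraic data this case was settled by Scheiderer [15]: second-order cones always suffice. For transcendental data there are catalogues of models [10], reductions between cones [6], and approximations [5]. The obstructions in [13, 14] need higher dimension. The difficult boundary points are those with logarithmic or exponential behavior. They are hard to avoid, since the behavior of a function at infinity is the behavior of its cone at a boundary ray.

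In this paper we give a criterion that is valid at such points. Differentiate a formula for $f$ algebraically, without using the rule $de^u=e^u du$. The result has the form
$$df-f'dx=\sum_j c_j\Big(\frac{de^{u_j}}{e^{u_j}}-du_j\Big).$$
Our criterion (2.1) consists of three bounds on the coefficients $c_j$. They are necessary for every boundary arc (Theorem 1). They are sufficient for elementary graphs over a moderate scale (Theorem 2).

The third bound is felt only in the presence of slowly varying quantities, and it expresses an obstruction of second order. Informally, a conic model lets the variable that carries a large logarithm fluctuate, with variance almost as large as the logarithm itself. A function that is too sensitive to these fluctuations has no model. This obstruction can survive an arbitrary bounded relative error (Corollary 3).

We do not prove sufficiency for scales that are not moderate, and we do not bound the size of the models.

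We use the factorization theorem of Gouveia, Parrilo and Thomas [7], and the localization idea of Helton and Nie [8]. The treatment of slack functions as tensors, and their link with Kähler differentials, come from Scheiderer [15, 16]. Lemma 1(a) is the core of Ax's theorem [1]. Our scales are a convergent version of the transbases in [9].

**Contents.** In Section 2 we state the growth conditions, and in Section 3 we introduce scales. Necessity is proved in Section 4. Section 5 develops a calculus of conic certificates. In Section 6 we use it to replace a function by its leading term. Sufficiency is proved in Section 7, and Section 8 contains the applications.

**Notation and generalities.** A cone $K$ has a *lift* over a cone $\mathcal Q$ if it is a linear image of a linear section of $\mathcal Q$. The exponential cone is
$$K_e=\operatorname{cl}\{(x,y,z):\ y>0,\ x\ge ye^{z/y}\}.$$
Power cones have lifts over products of copies of $K_e$ [6], so we do not list them separately. We write $k(\tau)=e^\tau-1-\tau$.

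*Definable* means definable in the real field with restricted analytic functions and $\exp$. This structure is o-minimal, and each definable function is piecewise a composition of arithmetic operations, restricted analytic functions, $\exp$ and $\ln$ [4]. Let $H$ be the ordered field of germs at $+\infty$ of definable functions. It is closed under differentiation, and its elements are eventually monotone. Hence, by l'Hôpital's rule, the relations $O$, $o$, $\sim$, $\asymp$ can be differentiated for germs tending to $0$ or $\pm\infty$. A germ tending to $0$ is *infinitesimal*. The letters $C$, $\delta$ denote positive real constants.

Let $\Omega$ be the $H$-vector space of Kähler differentials of $H$ over $\mathbb R$. Derivations, always $\mathbb R$-linear, correspond to linear maps on $\Omega$. A derivation from a subfield $E$ to an $E$-vector space $V$ extends to a derivation $H\to H\otimes_EV$, with any prescribed value at one element transcendental over $E$. Put
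$$\omega(u)=e^{-u}de^u-du\in\Omega .$$
This map is additive and vanishes on constants. Therefore we always take $u$ nonconstant, and infinitesimal if it is bounded. Denote $|u|_1=\min\{1,|u|\}$.

A family $u_j$ is *adapted* if $\sum r_ju_j'\asymp\max|r_ju_j'|$ for all rational $r_j$ that are not all zero. A finite-dimensional $\mathbb Q$-subspace of $H/\mathbb R$ is filtered by the growth of derivatives. So it has an adapted basis, and every adapted family in it extends to one.

**Lemma 1** *(a) If the $u_j$ are $\mathbb Q$-independent modulo $\mathbb R$, then the $\omega(u_j)$ are $H$-independent.*

*(b) If $\sum c_j\omega(u_j)=\sum e_i\omega(v_i)$ and the $u_j$ are adapted, then $c_j$ is a rational combination of those $e_i$ for which $u_j'=O(v_i')$.*

**Proof:**
The operator $g\,dh\mapsto g'dh+g\,dh'$ kills each $\omega(u)$. Applying it to a shortest relation with one coefficient equal to $1$, we see that all coefficients are real. Expand them in a suitable $\mathbb Q$-basis $\gamma_i$. We get $\sum\gamma_i\,dG_i/G_i=dv$, where the $G_i$ are exponentials of integer combinations of the $u_j$, not all trivial. By [12, Proposition 4], such an identity with $\mathbb Q$-independent constants $\gamma_i$ forces all $G_i$ to be algebraic over $\mathbb R$. Then they are constant, a contradiction. For (b), extend the $u_j$ to an adapted basis, expand the $v_i$ in it, and use (a). □

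## 2 Branches and growth conditions

Let $K\subset\mathbb R^3$ be a proper definable cone. Definability is clearly necessary for all lifts considered here. On either side of a boundary point, the boundary of a compact section of $K$ is either a segment or, in suitable projective coordinates, the graph of a function $f$ with
$$f(0)=f'(0)=0,\qquad f''>0\ \text{ on }(0,\delta].$$
We call the germ of such a graph a *branch*. A branch *has a lift* if the cone generated by $(1,x,f(x))$, $0\le x\le\delta$, has one for some $\delta>0$. This cone is the intersection of $K$ with a half-space. By compactness, $K$ is a finite sum of such cones and of rays. Thus *$K$ has a lift if and only if all its branches do.*

We say that a branch satisfies the **growth conditions** if its form $\Theta=df-f'dx$ can be written as $\sum c_j\omega(u_j)$ with
$$c_j=O(1),\qquad c_j\Big(\frac{du_j}{dx}\Big)^2=O(f''),\qquad c_j\,\frac{du_j}{dx}\,|u_j|_1=O\Big(\frac{ff''}{f'}\Big),\qquad x\to0. \tag{2.1}$$
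By Lemma 1(b), it is enough to test any one representation with adapted $u_j$.

Let us put (2.1) in a more symmetric form. Parametrize the branch by $X,F\in H$, where $F=f(X)$, and put
$$a=\frac FX\to0,\qquad b=\frac1X\to\infty,\qquad \alpha=-\frac{a'}a,\qquad\beta=\frac{b'}b,\qquad\kappa=\alpha+\beta .$$

A *kernel* is the germ, as $s,t\to\infty$, of a finite sum $\sum g_i(s)h_i(t)$ with $g_i,h_i\in H$. Kernels form the ring $H\otimes_{\mathbb R}H$. We write $\hat g$ for $g(s)$ and $g$ for $g(t)$, and we put
$$\Delta g=\hat g-g,\qquad N(g)=\frac{\Delta g}{g'},\qquad R_w(g)=\Delta g-\frac{g'}{w'}\Delta w .$$
The slack of the point $s$ with respect to the tangent at $t$ is
$$R_X(F)=|a'|\,\hat X\,\big(N(b)-N(a)\big). \tag{2.2}$$
Indeed, both sides are linear in $1,\hat X,\hat F$, have coefficient $1$ at $\hat F$, and have a double zero at $s=t$.

We have $b''/b'-a''/a'=\kappa+(\ln(\beta/\alpha))'\sim\kappa$. To see this, use $t=\ln(b/a)$ as the parameter. Then $\alpha+\beta=1$ and neither term is integrable, so $\ln(\beta/\alpha)=O(\ln t)$. Consequently (2.1) says that $db/b'-da/a'=\sum e_j\omega(u_j)$, where $e_j=c_jb/|a'|$ and
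$$e_j=O(b/|a'|),\qquad e_j\,u_j'^2=O(\kappa),\qquad e_j\,u_j'\,|u_j|_1=O(1). \tag{2.3}$$

We call a form *admissible* for $(a,b)$ if it has a representation satisfying (2.3). We call it *moderate* if it has one satisfying the last bound, which does not involve $a$ and $b$. Both properties are preserved by sums and by bounded multiples. Another choice of projective coordinates multiplies $a$, $b$ and $\Theta$ by germs with finite nonzero limits. Hence the growth conditions do not depend on this choice.

## 3 Scales

Let $y_1,\dots,y_n\in H$ tend to $+\infty$, and let $l_i=\ln y_i$ satisfy $l_i=o(l_{i+1})$. A *monomial* is a product $y_1^{\gamma_1}\cdots y_n^{\gamma_n}$ with real exponents. Its *level* is the largest $i$ with $\gamma_i\ne0$. Let $K_0=\mathbb R$, and let $K_i$ consist of the germs
$$g=m\,G(m_1,\dots,m_d), \tag{3.1}$$
where $m,m_r$ are monomials in $y_1,\dots,y_i$, the $m_r$ are infinitesimal, and $G$ is analytic at $0$. We call $y_1,\dots,y_n$ a *scale* if $l_i\in K_{i-1}$ for $i\ge2$.

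**Lemma 2** *(a) Each nonzero $g\in K_n$ has the form (3.1) with $G(0)\ne0$. Hence $K_n$ is a field, closed under analytic functions of infinitesimal arguments.*

*(b) Every scale can be enlarged so that $K_n$ contains a given finite subset of $H$.*

**Proof:**
(a) Only finitely many terms of the series give the same monomial, and every nonempty set of its monomials has a largest one. Let $\bar m$ be the largest monomial with nonzero total coefficient. The multi-indices giving monomials $o(\bar m)$ form an upward closed subset of $\mathbb N^d$. By Dickson's lemma it is a finite union of translated orthants. Regrouping gives $g=\bar m(c+\sum\tilde m_rG_r(m_1,\dots,m_d))$ with $c\neq0$ and infinitesimal monomials $\tilde m_r$.

(b) It suffices to adjoin $\ln g$ and $e^g$ for $g\in K_n$. For the logarithm, put $l_1$ in front of the scale. For the exponential, subtract from $g$ multiples of $l_n,\dots,l_2$ until it is bounded or has a different order of growth from all $l_i$. In the first case $e^g\in K_n$. In the second, let $i$ be the largest index with $l_i=o(g)$. Setting the $m_r$ of level above $i$ to zero changes $g$ by an infinitesimal and puts it in $K_i$. Now insert $e^{|g|}$ after $y_i$. □

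From now on the independent variable is $l_1$. Put $q_i=l_i'$ and $q_m=m'/m$. By induction, $K_i$ is closed under differentiation, $q_1=1$, and $q_i\in K_{i-1}$. For a monomial of level $i$ we have $q_m\asymp q_i$. The *level* of $g$ is that of $m$ in (3.1) with $G(0)\ne0$.

Write $y=y_n$. A *term* is a germ $zy^\gamma$ with $z\in K_{n-1}$. Each nonzero $g\in K_n$ has an asymptotic expansion in terms with exponents decreasing to $-\infty$, or finite in number. The first one, $g_0$, is its *leading term*.

We call $u\in K_n$ *small* if $u=O(y^{-\delta})$. We call $u$ *low* if it is a real combination of the $l_i$ plus a bounded element of $K_{n-1}$. A form $\sum e_j\omega(u_j)$ is *defined over* a field if this field contains all $e_j$ and $e^{u_j}$. A form defined over $K_n$ can be written with adapted $u_j$, each of them low or small. Put
$$T(g)=dg-g'dl_1,\qquad \theta(g)=T(g)/g' .$$
The map $T$ is a derivation, and $T(e^u)=e^u(T(u)+\omega(u))$. We call a germ $g$ *moderate* if the form $\theta(g)$ is.

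**Lemma 3** *Let $g\in K_n$ tend to $0$ or $\infty$. Let $\theta(g)=\sum e_j\omega(u_j)$ be defined over $K_n$, with adapted $u_j$ that are low or small. Then*
$$\theta(g_0)=\sum_{u_j\ \mathrm{low}}\big(e_j+O(y^{-\delta})\big)\,\omega(u_j).$$
*If $g_0\in K_{n-1}$, this form is defined over $K_{n-1}$.*

**Proof:**
Let $\Omega_0$ be the $K_{n-1}$-span of the forms $T(\eta)/\eta$, where $\eta$ runs over nonzero terms. Applying $T$ term by term gives a derivation from $K_n$ to formal series in $y$ with coefficients in $\Omega_0$. Extend it by $l_1\mapsto0$; this is possible because $l_1$ grows too slowly to be algebraic over $K_n$. This derivation fixes $\omega(u)$ for low $u$. It kills $\omega(u)$ for small $u$, since $e^u$ is then given by its Taylor series.

Apply it to $T(g)=\sum g'e_j\omega(u_j)$ and compare powers of $y$. By Lemma 1, for low $u_j$ the germ $g'e_j$ has no terms above the exponent of $g_0$, and its term with this exponent is the coefficient of $\omega(u_j)$ in $T(g_0)$. This proves the formula.

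Let $g_0\in K_{n-1}$, and let $\gamma_j$ be the coefficient of $l_n$ in a low $u_j$. For a $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb R$, the derivation $zy^\gamma\mapsto\lambda(\gamma)zy^\gamma$, $l_1\mapsto 0$, kills $T(g_0)$ and sends $\omega(u_j)$ to $\lambda(\gamma_j)$. The nonzero $\gamma_j$ are $\mathbb Q$-independent, so the corresponding coefficients vanish. □

For low $u_j$, the upper bounds that (2.3) imposes on $e_j$ exceed every negative power of $y$. So, in the setting of Lemma 3, *moderateness and admissibility pass to leading terms.*

We now describe the class for which we prove sufficiency. An *implicit function* is a coordinate of an analytic solution $z(v)$, near $v=0$, of a square polynomial system in $v,z,e^{z_1},\dots,e^{z_r}$ whose Jacobian in $z$ is nonsingular at $v=0$. Examples are $e^v$, $\ln(1+v)$ and $(1+v)^\gamma$. Partial derivatives of implicit functions are again implicit.

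Let $E_i\subseteq K_i$ be the smallest field that contains $\mathbb R$ and the monomials in $y_1,\dots,y_i$, and is closed under implicit functions of infinitesimal arguments.

**Definition 1** *A scale is* moderate *if $l_i$ belongs to $E_{i-1}$ and is moderate for all $i\ge2$. A branch is an* elementary graph *over this scale if, in some basis of $\mathbb R^3$, its rays are spanned by $(1,\xi,\varphi)$, where $\xi\to\infty$ is a monomial and $\varphi\in E_n$.*

For an explicit exp-log formula $\varphi(\xi)$, the procedure of Lemma 2(b) gives $l_i\in E_{i-1}$ and $\varphi\in E_n$. Thus the only restriction is that the exponents $l_i$ be moderate. At a finite point $x_0$ one takes $\xi=1/|x-x_0|$.

For a moderate scale, the following facts follow by induction on the construction of $E_n$.

* $E_n$ is closed under differentiation. By Taylor's formula, the expansions of its elements have coefficients in $E_{n-1}$.
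* Each bounded $g\in E_n$ is among bounded germs $z_1,\dots,z_r\in E_n$ that solve $r$ polynomial equations in $z$, $e^z$ and infinitesimal monomials, with Jacobian determinant nonzero in $E_n$. (Divide unbounded intermediate results by monomials.) We call this a *closed system* for $g$.
* Applying $T$ to a closed system shows that $T(g)$ is defined over $E_n$.

A monomial $m=\prod y_i^{\gamma_i}\neq1$ is moderate, because
$$\theta(m)=\Big(\omega(\ln m)+\sum_{i\ge2}\gamma_iq_i\,\theta(l_i)\Big)\Big/q_m. \tag{3.2}$$
In particular, a scale is moderate if every $l_i$, $i\geq2$, is a finite linear combination of unbounded monomials.

Let $\nu$ be the level of $b/a$, so that $\kappa\asymp q_\nu$. If $e^u\in K_\nu$, then $u'/|u|_1=O(\kappa)$. Therefore *a moderate form defined over $K_\nu$ satisfies the second bound in (2.3).* Also $b/|a'|\ge y_\nu^\delta$. Hence $\theta(m)$ is admissible for every monomial $m\neq1$ of level at most $\nu$.

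**Lemma 4** *An elementary graph over a moderate scale has coordinates in which $a,b\in E_n$. If it satisfies (2.1), then in these coordinates both $\theta(a)$ and $\theta(b)$ are admissible.*

**Proof:**
Subtract from $\varphi$ an affine function of $\xi$ so that $1,\xi,\varphi$ have distinct orders of growth. Adjust the sign of $\varphi$ and divide by the middle one of the three germs. We get $(a,1,b)$, where one of $a$, $b$, $b/a$ is a monomial. The form $\theta(b)-\theta(a)$ is admissible by assumption, and $\kappa\,\theta(b/a)=\alpha\theta(a)+\beta\theta(b)$. □

## 4 Necessity of the growth conditions

**Theorem 1** *Let a branch have a lift over $\mathcal Q_0\times K_e^r$, where $\mathcal Q_0$ is any closed convex semialgebraic cone. Then it satisfies (2.1).*

**Proof:**
Pass to the smallest face of the product that contains the linear section. The class of cones does not change, since proper faces of $K_e$ are polyhedral. Now Slater's condition holds. As in [7], conic duality gives $R_X(F)=\langle B,\hat A\rangle$, with $A$ in the product cone and $B$ in its dual. By definable choice, the entries of $A$ and $B$ are in $H$. The contribution of each factor is nonnegative and vanishes for $s=t$.

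In an exponential factor there are three cases. Either $B=0$; or $A$ lies in the two-dimensional face, which we join to $\mathcal Q_0$; or $A=g\,(e^u,1,u)$ and $B=h\,(e^{-u},u-1,-1)$. Dropping zero summands, we get
$$R_X(F)=\langle B_0,\hat A_0\rangle+\sum_j\hat g_jh_j\,k(\Delta u_j),\qquad g_j,h_j>0. \tag{4.1}$$

For every derivation $D:H\to H$ we have
$$\langle B_0,DA_0\rangle=0,\qquad\langle B_0,D^2A_0\rangle\ge0. \tag{4.2}$$
Indeed, let $v$ be a transcendence basis among the entries of $A_0$. Then $A_0=\Psi(v)$, where $\Psi$ is an analytic semialgebraic map into $\mathcal Q_0$, defined on an open set that eventually contains $v$. The function $\langle B_0,\Psi(\cdot)\rangle$ attains its minimum at $v$. So (4.2) follows from the chain rule and the optimality conditions.

Applying $D$ to the first argument in (4.1) and setting $s=t$, we obtain $\Theta=\sum c_j\omega(u_j)$ with $c_j=g_jh_j$. The kernel $R_X(F)$ is bounded. If one argument is fixed and the other tends to infinity, then $k(\Delta u_j)$ stays away from zero. Hence $g_j$ and $h_j$ are bounded, which is the first condition.

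Now multiply (4.1) by $\hat b/|a'|$. We get an identity of the same type for $N(b)-N(a)$, with $g_jh_j=e_j$. Choose a scale such that $K_n$ contains all germs involved, and let $\nu$ be the level of $b/a$. For $i<\nu$ define the derivation
$$D_i=\sum_{h\le i}q_h\,y_h\frac{\partial}{\partial y_h}.$$
It moves $y_1,\dots,y_i$ at their true speed and freezes the faster variables. Let $D_\nu g=g'$. For $i<\nu$ and $g\in K_n$,
$$D_ig=O(q_ig),\qquad D_ig=O(g'),\qquad D_ig\sim g'\ \text{ if $g$ has level }i. \tag{4.3}$$
To see this, use (3.1) with $G(0)\ne0$. We have $D_im/m=O(\min\{q_i,|q_m|\})$ for each monomial, which gives the first estimate. If $m\ne1$, then $m_r'=o(q_m)$, so $D_ig/g=D_im/m+o(q_m)$. This gives the other two. If $m=1$, subtract the limit first.

Define a linear map from kernels to $H$ by
$$\Phi(\hat gh)=\sum_{i=1}^\nu\frac{\epsilon_i}{q_i}\;h\,D_i^2g,$$
with positive constants $\epsilon_i$ to be chosen. For $i<\nu$, (4.3) gives $D_i^2b=O(q_ib')$ and $D_i^2a=O(q_ia')$. Also $b''/b'-a''/a'\asymp q_\nu$. Hence $\Phi(N(b)-N(a))=O(1)$. By (4.2), $\Phi$ is nonnegative on the semialgebraic part.

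For an exponential summand put $\lambda_i=e^{-u}D_ie^u-D_iu$. Direct differentiation gives
$$\Phi\big(\hat gh\,k(\Delta u)\big)=gh\sum_{i=1}^\nu\frac{\epsilon_i}{q_i}\Big[(e^{-u}D_ie^u)^2+D_i\lambda_i+2\lambda_i\frac{D_ig}g\Big]. \tag{4.4}$$
Let $\ell$ be the level of $u$ if $u$ is infinitesimal, and the level of $e^u$ otherwise. Then $q_\ell\asymp|u'|/|u|_1$. Put $i_*=\min\{\ell,\nu\}$.

If $u$ is infinitesimal, all $\lambda_i$ vanish. Otherwise $u$ is a combination of $l_1,\dots,l_\ell$ plus a bounded germ. In this case $\lambda_i=0$ for $i\ge i_*$, and $\lambda_i=O(q_\ell)$ for $i<i_*$. By (4.3), each summand in (4.4) with $i<i_*$ is then at least $-C\epsilon_iq_\ell$, and $q_\ell=O(u'^2/q_{i_*})$.

In both cases the summand with $i=i_*$ is asymptotic to $\epsilon_{i_*}u'^2/q_{i_*}$, and the later summands are nonnegative. There are finitely many $u_j$. So, if all ratios $\epsilon_i/\epsilon_{i+1}$ are small enough, each expression (4.4) is at least $\delta\,gh\,u'^2/q_{i_*}$. Their sum is bounded, and therefore
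$$e_j\,u_j'^2=O\big(\min\{\kappa,\ |u_j'|/|u_j|_1\}\big).$$
These are the last two bounds in (2.3). □

## 5 Conic certificates

In Sections 5–7 the scale is moderate. Let $\mathcal C$ be the set of finite sums of kernels
$$\hat gh\,G^2,\qquad \hat gh\,k(\Delta u),$$
where $g,h\ge0$ and $u$ are germs and $G$ is a kernel. We write $G_1\preceq G_2$ if $G_2-G_1\in\mathcal C$. This relation is preserved by *transposition* $s\leftrightarrow t$ and by multiplication by $\hat gh$ with $g,h\ge0$. We never multiply two such inequalities.

**Lemma 5** *If $R_X(F)\in\mathcal C$, then the branch has a lift over a product of semidefinite and exponential cones.*

**Proof:**
We have $R_X(F)=\langle B(t),A(s)\rangle$ for $s,t\ge t_0$, with $A(s)$ in such a product $\mathcal Q$ and $B(t)\in\mathcal Q^*$. Let $\ell_t$ be the linear form on $\mathbb R^3$ with $\ell_t(1,\hat X,\hat F)=R_X(F)$. Consider the cone of all $v$ for which some $A\in\mathcal Q$ satisfies $\ell_t(v)=\langle B(t),A\rangle$ for all $t\ge t_0$. These equations are linear, so the cone has a lift. It contains the arc and satisfies all tangent inequalities. Intersect it with the homogenized constraints "$0\le x\le X(t_0)$" and "below the chord", and add the ray $(1,0,0)$. The result is the required cone. □

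For $U\in\mathcal C$ define
$$O[U]=\{G:\ \pm G\preceq CU\text{ for some }C\},\qquad o[U]=\{G:\ \pm G\preceq\epsilon U\text{ for all }\epsilon>0\},$$
and $S[U]=\{G:\ G^2\in O[U]\}$. These are vector spaces, and a product of two elements of $S[U]$ is in $O[U]$.

A kernel is *bounded* if it is built from bounded germs. If $g$ is infinitesimal and $|h|<C$, then
$$2(\epsilon+\hat gh)=(\epsilon/C+\hat g)(C+h)+(\epsilon/C-\hat g)(C-h).$$
So a bounded kernel with positive limit is a sum of products of positive germs (cf. [15, Proposition 3.5]). Hence the three spaces are modules over bounded kernels, and *a bounded kernel with limit zero maps $O[U]$ into $o[U]$.*

We will use the product rule
$$R_w(gh)=gR_w(h)+hR_w(g)+\Delta g\,\Delta h. \tag{5.1}$$

**Lemma 6** *If $u$ is bounded, then $\Delta e^u\in S[(\Delta u)^2]$ and $k(\Delta u)-\frac12(\Delta u)^2\in o[(\Delta u)^2]$.*

**Proof:**
Put $Z=e^{\Delta u}$. Since $k(\Delta u)+k(-\Delta u)=(Z-1)^2/Z$, we have $0\preceq k(\Delta u)\preceq2(Z-1)^2$. Therefore
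$$(Z-1)^2-(\Delta u)^2=k(\Delta u)(Z-1+\Delta u)\in o[(Z-1)^2].$$
So this difference is also in $o[(\Delta u)^2]$, which gives the first claim. Now take an integer $M$ and put $Z=e^{\Delta u/M}$. Then
$$k(\Delta u)=Mk(\Delta u/M)+\big(Z^M-1-M(Z-1)\big).$$
The first summand lies between $0$ and $\frac3M(\Delta u)^2$. The second is $(Z-1)^2$ times a bounded kernel with limit $M(M-1)/2$. Let $M$ grow. □

Put $\tau=\Delta l_1$ and $Z_m=\hat m/m$. In the rest of this section and in Section 6 we **assume** that
$$Z_m-1-q_m\tau\in\mathcal C\quad\text{for all monomials $m$ in }y_1,\dots,y_n. \tag{5.2}$$
This assumption is proved by induction in Section 7.

Let $G=\sum(g_j+h_j\tau)Z_{m_j}$, with $g_j,h_j\in H$, have a double zero at $s=t$. Its *profile* is the piecewise linear function
$$q\mapsto\sum_{j:\ q_{m_j}<q}\big(g_j(q-q_{m_j})-h_j\big),\qquad q\in H.$$
It vanishes outside the range of the nodes $q_{m_j}$, and it determines $G$. The kernel $Z_m(Z_v-1-q_v\tau)$ has profile $|q-q_{mv}|$ between $q_m$ and $q_{mv}$, and zero elsewhere. Between consecutive nodes, a nonnegative profile is a nonnegative combination of two such profiles. Thus *a kernel with nonnegative profile belongs to $\mathcal C$.*

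For example, $N(m)\preceq N(\tilde m)$ if $m\le\tilde m$ are nonconstant monomials. For an infinitesimal monomial $w$, put $U_w=(\Delta w)^2$. Its profile is the symmetric tent on $[2q_w,0]$ with slopes $\pm w^2$.

**Lemma 7** *Let $w$ be an infinitesimal monomial.*

*(a) If $m=o(w)$ is a monomial, then $U_m\in o[U_w]$.*

*(b) Let $G=\sum h_j\hat m_j$ have a double zero at $s=t$, where the germs $h_j$ and the monomials $m_j$ are bounded. If all $h_jm_j=O(w^2)$, then $G\in O[U_w]$. If all $h_jm_j=o(w^2)$, then $G\in o[U_w]$.*

**Proof:**
(a) If $m\ge w^2$, write $m=wv$. Then $\Delta m=\hat v\Delta w+w\Delta v$, and comparing profiles gives $w^2U_v\preceq v^2U_w$.

Otherwise $m=v^2$ with $v=o(w)$. The profile of $(Z_m-1)(Z_w-1)$ is a trapezoid on $[q_m+q_w,0]$ with unit slopes and height $|q_w|$. Hence $(Z_v-1)^2\preceq\frac{q_v}{q_w}(Z_m-1)(Z_w-1)$, that is,
$$vU_v\preceq(v'/w')\,\Delta m\,\Delta w .$$
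Add the transposed inequality. Since $U_m\preceq(\hat v+v)U_v$ and $v'/w'\to0$, we get $U_m\in o[U_m+U_w]$. This proves (a).

(b) The double zero gives $G=\sum h_jR_w(m_j)$. If $m\ge w^2$, the profile of $R_w(m)$ is continuous, is supported in $[2q_w,0]$, and has slopes $O(m)$. So $R_w(m)\in(m/w^2)O[U_w]$.

If $m=v^2$ with $v=o(w)$, then $R_w(m)=2vR_w(v)+U_v$. When $q_v=O(q_w)$, profiles give $vR_w(v)\in O[U_v]$. Otherwise $\sqrt v=o(w)$, and $vR_w(v)\in(vq_v/q_w)O[U_{\sqrt v}]$ with $vq_v/q_w\to0$. In both cases $R_w(m)\in o[U_w]$ by (a). □

For a pair $a,b\in E_n$, its *gauge* is the monomial $w$ with
$$w^2\asymp F\alpha/\kappa=|a'|/(b\kappa).$$

**Lemma 8** *If $a$ and $b$ are monomials, then $R_X(F)\succeq\delta U_w$.*

**Proof:**
The profile of $G=R_X(F)$ is the triangle on $[-\kappa,0]$ with apex at $-\beta$ and height $F\alpha$. Write $w^2=Fv$, where $v\asymp\alpha/\kappa$. If $v=1$, it suffices to compare the two profiles.

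Let $v\to0$ have level $\ell$. Then $\ell<\nu$, so $\alpha+|q_v|=o(\kappa)$. On $[-\beta,0]$ the profile of $U_w$ is at most $Fv|q|$, and a constant multiple of the profile of $G$ dominates it. Every other point of its support has distance $d\le\alpha+|q_v|$ from the left end. There the profile of $U_w$ equals $Fvd$.

Choose $C$ with $y_i^C\ge q_{i+1}$ for $i<\ell$, and with $2Cq_\ell\ge|q_v|$. For $\mu\in\{1,y_1^C,\dots,y_{\ell-1}^C\}$, the kernel $\hat v\hat\mu G$ belongs to $O[G]$. For $d\ge q_\mu$ in our range, its profile is at least $Fv\mu\min\{d-q_\mu,\alpha/2\}$. Recall that $\alpha\ge\delta$. So, up to a constant factor, this profile dominates $Fvd$

* for $d\le\alpha+2C$, if $\mu=1$;
* for $\alpha+2Cq_i\le d\le\alpha+2Cq_{i+1}$, if $\mu=y_i^C$.

These intervals cover the whole range. □

## 6 Passing to the leading terms

Recall that $y=y_n$. Terms now have coefficients in $E_{n-1}$. For $g\in E_n$ let $g^{[M]}$ be the sum of its terms with exponent above $-M$, and let $g^\flat=g-g^{[M]}$ be its *tail*.

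**Lemma 9** *Let $w$ be an infinitesimal monomial, and let $g\in E_n$ be bounded.*

*(a) We have $w\Delta g,\ \hat w\Delta g\in S[U_w]$. If $g=O(w)$, then $\Delta g\in S[U_w]$.*

*(b) $R_w(g)\in y^CO[U_w]$ for some $C$.*

*(c) If $g$ is a term, $h\in H$ is bounded, and $hg=O(w^2y^{-\delta})$, then $hR_w(g)\in o[U_w]$.*

**Proof:**
Let $v$ be any infinitesimal monomial. By Lemma 7(a), $w\Delta v=\Delta(wv)-\hat v\Delta w$ is in $S[U_w]$, and so is its transpose. Hence (a) holds as soon as every bounded $g$ has $\Delta g\in S[U_v]$ for some $v$. For its second part use $\Delta(wg)=\hat g\Delta w+w\Delta g$. Similarly,
$$R_w(g)=R_v(g)+(g'/v')R_w(v), \tag{6.1}$$
and $w^2U_v,\ w^2R_w(v)\in O[U_w]$. So it is enough to prove (b) for one $w$.

We use induction on $n$, the case $E_0=\mathbb R$ being trivial. A bounded term is $g=zm$, with a bounded monomial $m$ and bounded $z\in E_{n-1}$. The identity $\Delta g=\hat z\Delta m+m\Delta z$ proves (a) for terms. By (5.1),
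$$hR_w(g)=hmR_w(z)+hzR_w(m)+h\,\big[(\sqrt{\hat m}+\sqrt m)\Delta z\big]\,\Delta\sqrt m .$$
The second summand is in $o[U_w]$ by Lemma 7(b). The third vanishes if $m=1$; otherwise it is in $O[|h|U_{\sqrt m}]\subseteq o[U_w]$. The first vanishes if $n=1$. For $n\ge2$, use (6.1) with $v=1/y_1$ and (b) at level $n-1$. The factors that appear are in $E_{n-1}$ and are absorbed by $y^{-\delta}$, so Lemma 7(b) applies again. This proves (c). Taking $h=w^2/y$, we get
$$R_w(g)\in(y/w^2)\,O[U_w]\quad\text{for every finite sum $g$ of bounded terms.} \tag{6.2}$$

Now let $z_1,\dots,z_r$ be a closed system for a general bounded $g$. Choose $w$ so that all $z_j-\lim z_j$ and all infinitesimal monomials of the system are $O(w^2)$. Put
$$R=R_w,\qquad U=U_w+\sum(\Delta z_j)^2.$$
Apply $R$ to the equations, using (5.1), Lemmas 6 and 7, and $R(e^z)=e^z(R(z)+k(\Delta z))$. We find that the Jacobian matrix maps the vector $R(z)$ into $O[U]$. Hence $R(z_j)\in y^CO[U]$. By (6.2), each tail $\zeta=z_j^\flat$ satisfies $R(\zeta)\in y^CO[U]$, with $C$ independent of $M$.

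We need the same bound with $\hat y$ in place of $y$. The bounded germ $h=z_j'/w'$ is a ratio $P/Q$ of polynomials in $z$, $e^z$ and bounded terms, and $\hat Q\Delta h=\Delta P-h\Delta Q$. The germ $(z_j^{[M]})'/w'$ is a finite sum of bounded terms. So, by (a) for terms, $\rho=\zeta'/w'$ satisfies $\Delta\rho\in\hat y^CS[U]$ with $C$ independent of $M$. The sum of $R(\zeta)$ and its transpose is $\Delta\rho\,\Delta w$. Therefore $R(\zeta)\in\hat y^CO[U]$.

For large $M$, the germs $\rho$ and $y^C\zeta$ are infinitesimal. Hence
$$(\Delta\zeta)^2=\rho\,\Delta\zeta\,\Delta w+\hat\zeta R(\zeta)-\zeta R(\zeta)\in o[U].$$
Since $\Delta z_j^{[M]}\in S[U_w]$, we get $U\preceq CU_w+\frac12U$. Thus $U\in O[U_w]$, which proves (a) and (b). □

**Lemma 10** *Let $a,b\in E_n$ have gauge $w$, and let $\theta(b)-\theta(a)$ be admissible. Then*
$$R_X(F)-R_{X_0}(F_0)\in o[U_w].$$

**Proof:**
Put $R=R_w$, $U=U_w$, $p=F'/X'$, and $p_0=F_0'/X_0'$. The difference equals
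$$R(F^{[M]}-F_0)-pR(X^{[M]}-X_0)-(p-p_0)R(X_0)+\big[R(F^\flat)-pR(X^\flat)\big].$$
The ratios $F/w^2$ and $pX/w^2$ are $y^{o(1)}$, the germ $p$ is bounded, and $p-p_0=O(py^{-\delta})$. So the first three summands are in $o[U]$ by Lemma 9(c). It remains to treat the bracket for one large $M$.

Let $\mathcal T$ be the space of sequences $\zeta=(\zeta_M)$ in $E_n$, taken up to finitely many entries, with two properties:

* for each $L$, we have $\zeta_M=O(y^{-L})$ for all large $M$;
* $R(\zeta_M)\in y^CO[U]$, with $C$ independent of $M$.

Fix a monomial $v=o(w)$. For bounded $h\in E_n$ and large $M$, Lemma 9(a) gives
$$\Delta h\,\Delta\zeta=(\hat v\Delta h)\,\Delta(\zeta/v)+(\zeta/v^2)(v\Delta h)\,\Delta v\in O[U_v]\subseteq o[U].$$
By (5.1) and Lemma 9(b), for $\zeta,\tilde\zeta\in\mathcal T$ and large $M$ we obtain
$$R(h\zeta)-hR(\zeta)\in o[U],\qquad R(\zeta\tilde\zeta)\in o[U]. \tag{6.3}$$
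The product rule, applied to $m\cdot(\zeta/m)$, also shows that $\mathcal T$ is closed under division by an infinitesimal monomial $m$. So $\mathcal T$ is a vector space over $E_n$. It contains all tails, by Lemma 9(b) and (6.2).

Let $\mathcal T^2\subseteq\mathcal T$ be the span of the products $\zeta\tilde\zeta$. It contains every sequence of finite sums of terms whose largest exponent tends to $-\infty$. Since
$$(gh)^\flat-gh^\flat-hg^\flat=\big[g^{[M]}h^{[M]}-(gh)^{[M]}\big]-g^\flat h^\flat,$$
*the tail map is a derivation $E_n\to\mathcal T/\mathcal T^2$.* Extend it by $l_1\mapsto0$. It kills $\omega(u)$ for low $u$.

For small $u$ put $P_M(u)=\sum_{i<M}u^i/i!$ and $r_M(u)=e^u-P_M(u)$. For $M\ge3$, Lemma 6 gives
$$R(r_M(u))-r_{M-1}(u)R(u)\in o[(\Delta u)^2]. \tag{6.4}$$
In particular, $r_M(u)$ and $r_{M-1}(u)$ define elements of $\mathcal T$. Taylor's formula for the polynomial $P_M$ gives
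$$r_M(u)=(e^u)^\flat-e^uu^\flat+r_{M-1}(u)u^\flat+Q_M\cdot(u^\flat)^2+\big[(e^u)^{[M]}-P_M(u^{[M]})\big],$$
where $Q_M$ is a polynomial in $u$ and $u^{[M]}$. By (5.1), $Q_Mu^\flat\in\mathcal T$. The last bracket is a finite sum of terms, and it is as small as the other summands. So the last three summands lie in $\mathcal T^2$, and the tail map sends $\omega(u)$ to $e^{-u}r_M(u)$.

Write $dF-p\,dX=\sum c_j\omega(u_j)$ over $E_n$, with adapted $u_j$ that are low or small. Apply the tail map, and then (6.3) and (6.4). For large $M$ we get
$$R(F^\flat)-pR(X^\flat)\ \in\ o[U]+\sum_{u_j\ \mathrm{small}}o\big[\,|c_j|(\Delta u_j)^2\big].$$
By Lemma 1(b) and (2.3), $c_j=O(1)$ and $c_ju_j'^2=O(\kappa^2w^2)$. For small $u_j$ we have $u_j'\asymp q_nu_j$, while $\kappa=O(q_n)$. Hence $c_ju_j^2=O(w^2)$. Let $m\asymp u_j$ be a monomial. Then $(\Delta u_j)^2\in O[U_m]$ by Lemma 9(a), and $c_jU_m\in O[U]$ by Lemma 7(b). □

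## 7 Sufficiency of the growth conditions

The leading terms are treated by taking logarithms, which lowers the level.

**Lemma 11** *For a moderate scale $y_1,\dots,y_n$, the following statements hold.*

*(I) Assumption (5.2) is true.*

*(II) Let $a,b\in E_n$ be positive, with $a\to0$, $b\to\infty$, and gauge $w$. If $\theta(a)$ and $\theta(b)$ are admissible, then $R_X(F)\succeq\delta U_w$. In particular, $N(a)\preceq N(b)$.*

**Proof:**
For $n=1$, the kernel in (5.2) is $k(\gamma\tau)$. The leading terms are constant multiples of monomials, so (II) follows from Lemmas 8 and 10.

Let $n\ge2$, and assume both statements for $n-1$. Put $\mu=y_{n-1}^C$.

*Step 1. If $g\in E_{n-1}$ is moderate and $g\to+\infty$, then for all large $C$*
$$N(1/\mu)\preceq N(g)\preceq N(\mu). \tag{7.1}$$
Consider the pairs $(1/\mu,g)$ and $(1/g,\mu/g)$. All four germs are moderate, and both pairs have $\nu=n-1$. The coefficients of their forms are bounded by a power of $y_{n-1}$ that does not depend on $C$. So the forms are admissible for large $C$, and (II) applies. The first pair gives the left inequality. The second gives the right one, because $\hat g\,(N(\mu/g)-N(1/g))$ is a positive germ times $N(\mu)-N(g)$, by the argument used for (2.2).

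*Step 2. Let $m$ and $m_1=o(m)$ be unbounded monomials in $E_{n-1}$, and let $g=m+\gamma_1m_1+\gamma_2l_1$ with real $\gamma_1,\gamma_2$. Then (7.1) holds whenever $\mu\ge m^2$.*

We have
$$N(g)=N(m)-\frac{\gamma_1m_1'}{g'}\big(N(m)-N(m_1)\big)-\frac{\gamma_2}{g'}\big(N(m)-\tau\big). \tag{7.2}$$
The profile of $V=N(m)-N(\sqrt m)$ is the tent on $[0,q_m]$ with slopes $\pm1/q_m$. Hence $N(m)-N(m_1)\in(q_m/q_{m_1})O[V]$.

Choose a real $\epsilon>0$ with $4\epsilon\le q_m$, and put $Z=e^{\epsilon\tau}$. We have $k(\epsilon\tau)\preceq Z+\epsilon l_1$, the difference being the positive germ $1+\epsilon\hat l_1$. Since $1=2Z-Z^2+(1-Z)^2$,
$$k(\epsilon\tau)\preceq2Zk(\epsilon\tau)+(1-Z)^2(Z+\epsilon l_1).$$
By profiles, the right-hand side is in $l_1q_mO[V]$. So is
$$N(m)-\tau=N(m)-N(y_1^\epsilon)+k(\epsilon\tau)/\epsilon.$$
As $m_1/m$ and $l_1/m$ tend to zero, both corrections in (7.2) are in $o[V]$. Finally $V\preceq2(N(m^2)-N(m))$. Therefore $N(\sqrt m)\preceq N(g)\preceq N(m^2)$, which implies (7.1).

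*Step 3. Let $g=zy_n^\gamma$ be a positive moderate term with $\gamma>0$. Then for all large $C$*
$$N(1/g)\preceq N(1/\mu),\qquad N(\mu)\preceq N(g). \tag{7.3}$$
Put $v=\ln(g/\mu)$. We first show that $v$ satisfies (7.1). Write $\ln g=h+\gamma_2l_1$ with $h\in E_{n-1}$. Then $h\sim2\sigma m$ for a monomial $m$ and a constant $\sigma>0$. The germ $h$ is moderate, since $T(h)=T(g)/g-\omega(\ln g)$. If $n\ge3$, let $l_{n-1}\sim\sigma_1m_1$, where $m_1$ is a monomial. Then
$$v=(h-\sigma m)+C\,(2\sigma_1m_1-l_{n-1})+(\sigma m-2C\sigma_1m_1+\gamma_2l_1).$$
If $n=2$, write instead $v=(h-\sigma m)+(\sigma m+(\gamma_2-C)l_1)$.

All germs in parentheses increase to $+\infty$. The last one is covered by Step 2. The others are moderate and do not depend on $C$, so they are covered by Step 1. The kernel $N(v)$ is a convex combination, with coefficients in $H$, of their kernels $N$. Thus $v$ satisfies (7.1).

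Now use $e^{\pm\Delta v}\succeq1\pm\Delta v$ and $Z_\mu N(1/\mu)=N(\mu)$:
$$\frac{g'}g\,N(g)=Z_\mu e^{\Delta v}-1\succeq q_\mu N(\mu)+v'Z_\mu N(v)\succeq(q_\mu+v')N(\mu),$$
$$\frac{g'}g\,N(1/g)=1-Z_\mu^{-1}e^{-\Delta v}\preceq q_\mu N(1/\mu)+v'Z_\mu^{-1}N(v)\preceq(q_\mu+v')N(1/\mu).$$
Since $q_\mu+v'=g'/g$, this is (7.3). We know that $N(1/\mu)\preceq\tau\preceq N(\mu)$, and monomials are moderate. So (I) follows, and Sections 5 and 6 are now available at level $n$.

*Step 4. Proof of (II).* By Lemma 10, it suffices to treat the leading terms $a_0,b_0$. Their forms are admissible by Lemma 3. If both lie in $E_{n-1}$, we use the induction hypothesis.

Otherwise, take any moderate terms $\tilde a\sim a_0$ and $\tilde b\sim b_0$. We claim that $N(\tilde a)\preceq N(\tilde b)$. If $\tilde a\notin E_{n-1}$, then $N(\tilde a)\preceq N(1/\mu)\preceq N(\tilde b)$ by (7.1) and (7.3). If $\tilde a\in E_{n-1}$, then $\tilde b\notin E_{n-1}$, and
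$$N(\tilde a)\preceq N(1/\tilde a)\preceq N(\mu)\preceq N(\tilde b).$$
Here the first difference is a positively weighted square.

Let $a_1\sim a_0$ and $b_1\sim b_0$ be constant multiples of monomials. Put $a_2=2a_0-a_1$ and $b_2=2b_0-b_1$. These are moderate terms. The kernel $N(b_0)-N(a_0)$ is a convex combination of the four kernels $N(b_i)-N(a_j)\in\mathcal C$, with weights tending to $\frac14$. Hence
$$N(b_0)-N(a_0)\succeq\tfrac15\big(N(b_1)-N(a_1)\big).$$
It remains to apply (2.2) and Lemma 8. □

**Theorem 2** *For an elementary graph over a moderate scale, the following statements are equivalent.*

1. *It satisfies the growth conditions (2.1).*
2. *It has a lift over a product of semidefinite and exponential cones.*
3. *It has a lift over a product of exponential cones, power cones and closed convex semialgebraic cones.*

*If all branches of a proper definable cone in $\mathbb R^3$ are such graphs, then the cone has a lift of either type if and only if all its branches satisfy (2.1).*

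**Proof:**
The implication $1\Rightarrow2$ follows from Lemmas 4, 11 and 5. The implication $2\Rightarrow3$ is trivial, and $3\Rightarrow1$ is Theorem 1. The passage from branches to cones was made in Section 2. □

## 8 Applications

Our first application needs no computation with the particular function.

**Corollary 1** *Let each $l_i$, $i\ge2$, be a finite linear combination of unbounded monomials. Let $\xi\to\infty$ be a monomial, and let $\varphi\in H$ be algebraic over the field generated by $\mathbb R$ and the monomials. If $\varphi$ is not affine in $\xi$, then the branch $(1,\xi,\varphi)$ has a lift over semidefinite and exponential cones.*

**Proof:**
The scale is moderate. For its natural valuation, $E_n$ has residue field $\mathbb R$ and a divisible value group. It is henselian, because simple roots are implicit functions. So $E_n$ is real closed, and $\varphi\in E_n$.

Let $g$ be one of the germs $a,b$ of Lemma 4. It is algebraic over finitely many monomials $m_r$ with adapted logarithms. Hence $dg=\sum g_r\,dm_r/m_r$, and
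$$\theta(g)=\sum_r(g_rq_{m_r}/g')\,\theta(m_r).$$
Choose a real-valued $\mathbb Q$-linear map $\lambda$ that equals $1$ at $\ln m_r$ and vanishes at the other $\ln m_s$ and at the logarithms of all monomials of level below that of $m_r$. Then $g_r$ is the image of $g$ under the termwise derivation $m\mapsto\lambda(\ln m)m$. By (3.1), $g_r=O(g)$.

Let $i$ be the level of $m_r$. If $i$ does not exceed the level of $g$, the $r$-th summand is a bounded multiple of an admissible form. Otherwise (3.1) gives $g_r=O(y_i^{-\delta})$. All other factors in this summand are $y_i^{o(1)}$, and the bounds (2.3) for it are at least $y_i^{-o(1)}$. So $\theta(g)$ is admissible, and Lemmas 11 and 5 apply. □

For example, take the scale $\ln\xi,\ \xi,\ e^\xi,\ \xi^\xi,\ e^{\xi^2}$. Every convex function that is algebraic in finitely many real powers of these quantities has an exact model on some half-line $[\xi_0,\infty)$, whatever cancellations occur in it.

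Next we show that the third condition in (2.1) is a separate obstruction. For an integer $j\ge1$ define the entire function
$$\psi_j(u)=\frac1{u^j}\Big(e^u-\sum_{i<j}\frac{u^i}{i!}\Big),$$
and put $L=\ln(1/x)$.

**Corollary 2** *The branch $f_j(x)=x^2\psi_j(1/L)$ has a lift of the types in Theorem 2 if and only if $j\le3$. For $j=4$ it satisfies the first two conditions in (2.1).*

**Proof:**
This is an elementary graph over the moderate scale $(L,1/x)$. With $u=1/L$ we have
$$\Theta=x^2L^je^u\,\omega(u)+x^2u^2\psi_j'(u)\,\omega(L),$$
and the family $u,L$ is adapted. Here $f_j''\asymp1$ and $f_jf_j''/f_j'\asymp x$. The second summand satisfies (2.1). For the first, $du/dx=1/(xL^2)$, so the three conditions read
$$x^2L^j=O(1),\qquad L^{j-4}=O(1),\qquad L^{j-3}=O(1).\qquad\square$$

The function $f_4$ is asymptotic to a parabola, so a small relative error removes its obstruction. This is not always possible.

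**Corollary 3** *Let $f(x)=x^{\,1+\psi_4(1/\ln L)}$, which is convex near $0$. No branch $g$ with*
$$|\ln(g(x)/f(x))|\le\sqrt L\qquad\text{for all small }x>0$$
*has a lift over a product of exponential, power and closed convex semialgebraic cones. In particular, this applies to all branches $g\asymp f$.*

**Proof:**
The germ $f=x^{25/24+o(1)}$ is definable, positive and $o(x)$, so it is convex. Suppose that $g$ has a lift. By Theorem 1, $\theta(b)-\theta(a)$ is moderate for $a=g/x$ and $b=1/x$. Enlarge the scale $(\ln L,\ L,\ 1/x)$ by Lemma 2 so that $g\in K_n$ and this form is defined over $K_n$.

The new $l_1$ is an iterated logarithm of $b$. The identity $\theta(e^u)=\theta(u)+\omega(u)/u'$ shows that $b$, $L$ and $\ln L$ are moderate. Hence $a$ is moderate, and so is $h=-\ln g=\ln(b/a)$.

Put $u=1/\ln L$ and $h_*=L(1+\psi_4(u))$. Then $h=h_*+O(\sqrt L)$. Take leading terms of $h$ successively, from the top of the scale down to $L$. The result is $h_*$, which is therefore moderate by Lemma 3. On the other hand,
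$$\theta(h_*)=\frac{Le^u}{u^4h_*'}\,\omega(u)+\text{a moderate form}.$$
The displayed coefficient, multiplied by $|uu'|$, is of order $\ln L$. By Lemma 1(b), $\theta(h_*)$ is not moderate. This is a contradiction. □
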